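\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bg}{\overline{g}}
\newcommand{\bd}{\overline{d}}
\newcommand{\bB}{\overline{B}}
\newcommand{\bC}{\overline{C}}

\title{\textbf{A Short Complexity Proof for a Second-Order Affine Scaling
Algorithm for Nonlinear Optimisation with Bound Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm SOBASIP (Pei, Lin, Louzeiro and Zhu, 2026) carries the
homogeneous second-order descent method over to problems with bound
constraints. Its main theorem states that an $\epsilon$-approximate
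second-order stationary point is found in $O(\epsilon^{-3/2})$ iterations, each
with $O(|\log\epsilon|)$ backtracking steps. We give a short, self-contained
proof under the same assumptions. Undoing the affine scaling turns every search
direction into a solution of one regularised Newton equation. A lower bound on
the regularising matrix shows that long steps decrease the objective, and an
upper bound shows that short steps end at approximately stationary points. The
local quadratic rate follows in a few more lines, with one assumption fewer than
before.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the problem
\begin{equation}\label{problem}
\underset{x\in\R^n}{\text{minimise}}\ \ f(x)
\qquad\text{subject to}\quad l\le x\le u,
\end{equation}
where $f:\R^n\to\R$, $l<u$, and infinite bounds are allowed. We write $\F$ for
the feasible box and $\mathrm{int}(\F)$ for its interior.

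Coleman and Li \cite{CL} handle the bounds in \eqref{problem} by a diagonal
scaling of the optimality conditions. Without bounds, approximate second-order
stationary points can be found in $O(\epsilon^{-3/2})$ iterations by cubic
regularisation \cite{NP} and by line search methods \cite{RW}. The homogeneous
second-order descent method (HSODM) of Zhang et al.\ \cite{HSODM} attains this
rate by computing one leftmost eigenvector per iteration. It has been adapted to
random subspaces \cite{HPT}, minimax problems \cite{CXZ} and general constraints
\cite{EQ,INEQ}.

Pei, Lin, Louzeiro and Zhu \cite{PLLZ} combined HSODM with the Coleman--Li
scaling. Their Theorem~1 is the complexity bound for the resulting algorithm,
SOBASIP, and the March 2026 version of their paper reaches it through twelve
lemmas. The argument starts from trust-region optimality conditions and a strict
eigenvalue inequality, considers a zero gradient separately, and analyses the
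line search once for each of the two kinds of direction. For short steps, it
locates the roots of an auxiliary quadratic and then compares the scaled
Hessians at consecutive iterates. A revised version keeps the case distinctions
and devotes a further lemma to the quadratic. Similar case distinctions and the
same quadratic appear in \cite[Lemmas~2.5 and~2.6]{CXZ}, where there is no
scaling.

None of these steps is needed. This note contributes the following.
\begin{itemize}
\item We prove Theorem~1 of \cite{PLLZ}, including its explicit count, from one
matrix identity and Taylor's theorem. One computation covers both kinds of
direction, whether or not the gradient vanishes.
\item The bound on the gradient at a short step is read directly from the Newton
equation. Stationarity is then proved in the original variables, so the scalings
at different points are never compared.
\item The same estimate gives the local theorem of \cite{PLLZ} without the
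assumption that the scaling is Lipschitz continuous.
\end{itemize}

Several ingredients are borrowed. The eigenvector equations and the division
into long and short steps come from \cite{HSODM}, and their link with
regularised Newton methods is developed in \cite{HSODF}. Passing between scaled
and unscaled Newton systems goes back to \cite{CL}. The backtracking argument
for a cubic decrease test follows \cite{RW}, and the Taylor estimates after a
regularised Newton step follow \cite{NP}.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:prelim} derives
the Newton equation. Sections~\ref{sec:global} and~\ref{sec:local} prove the
global and local theorems, and Section~\ref{sec:concl} concludes.

\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices. The symbol $B(x,r)$
denotes a closed ball, $x^i$ a component, $[a;b]$ a stacked vector, and
$\lambda_1(A)$ the least eigenvalue of a symmetric matrix. We put $g=\nabla f$
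and $H=\nabla^2f$, and a subscript $k$ indicates evaluation at $x_k$. Constants
in $O$, $\Omega$ and $\Theta$ do not depend on $k$, on $\epsilon$, or on the
parameters $\delta$ and $\Delta$ below. In proofs about a single iteration we
omit the subscript $k$.

\section{Description of the algorithm}\label{sec:alg}
For $x\in\mathrm{int}(\F)$, let $b^i=l^i$ if $g^i(x)\ge0$ and $b^i=u^i$
otherwise. The Coleman--Li matrices $D(x)$ and $\bC(x)$ are diagonal, with
\[
(D_{ii},\,\bC_{ii})=
\begin{cases}
\bigl(|x^i-b^i|^{-1/2},\ |g^i(x)|\bigr)&\text{if $b^i$ is finite},\\
(1,\ 0)&\text{otherwise}.
\end{cases}
\]
In particular,
\begin{equation}\label{C}
0\preceq\bC(x)\preceq\|g(x)\|I.
\end{equation}
The scaled gradient, the scaled Hessian and the homogenised matrix are
\[
\bg=D^{-1}g,\qquad \bB=D^{-1}HD^{-1}+\bC,\qquad
F_k=\begin{bmatrix}\bB_k&\bg_k\\ \bg_k^T&-\delta\end{bmatrix}.
\]
SOBASIP minimises the quadratic form of $F_k$ over the unit ball. For $\delta>0$
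the last diagonal entry is negative, so the minimisers are exactly the unit
eigenvectors for $\lambda_1(F_k)$.

\begin{algo}[SOBASIP \cite{PLLZ}]\label{alg}
The input is $x_1\in\mathrm{int}(\F)$, constants $\nu\in(0,1/2)$,
$\beta,\tau\in(0,1)$ and $\gamma>0$, and a sufficiently small tolerance
$\epsilon$, which determines $\delta\ge0$ and $\Delta\in(0,1/2]$. For
$k=1,2,\dots$:
\begin{enumerate}
\item Find a unit eigenvector $[s_k;t_k]$ of $F_k$ for $\lambda_1(F_k)$.
\item If $|t_k|\ge\nu$, put $\bd_k=s_k/t_k$. Otherwise put $\bd_k=\pm s_k$, with
a sign for which $\bg_k^T\bd_k\le0$. Put $d_k=D_k^{-1}\bd_k$.
\item If $|t_k|>(1+\Delta^2)^{-1/2}$, return $x_{k+1}=x_k+d_k$.
\item Let $\alpha_k^{\max}=\sup\{\alpha:x_k+\alpha d_k\in\F\}$. Try
$\alpha=\beta^j\tau\min\{1,\alpha_k^{\max}\}$ for $j=0,1,\dots$ until
\begin{equation}\label{test}
f(x_k+\alpha d_k)-f(x_k)\le-\frac{\gamma}{6}\,\alpha^3\|\bd_k\|^3,
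\end{equation}
and put $x_{k+1}=x_k+\alpha d_k$.
\end{enumerate}
\end{algo}

The sign rule in Step~2 is the one analysed in \cite{PLLZ}; the pseudocode there
omits the bar on $g_k$.

\section{Preliminary results}\label{sec:prelim}
If $|t_k|\ge\nu$ then $\|\bd_k\|^2=t_k^{-2}-1$, and otherwise
$1/2<\|\bd_k\|\le1$. Each iteration therefore falls into one of two cases.
\begin{itemize}
\item \emph{Large value:} $\Delta\le\|\bd_k\|\le1/\nu$, and the line search is
performed.
\item \emph{Small value:} $\|\bd_k\|<\Delta$ and $|t_k|\ge\nu$, and Step~3
returns.
\end{itemize}
The next lemma supplies everything else that we need from the eigenvalue problem.

\begin{lemma}[Regularised Newton equation]\label{lem:newton}
Let $\theta_k=-\lambda_1(F_k)$ and $E_k=D_k(\bC_k+\theta_kI)D_k$. There is
$\omega_k\in[-1,1]$, equal to $1$ if $|t_k|\ge\nu$, such that
\begin{equation}\label{newton}
(H_k+E_k)d_k=-\omega_kg_k,\qquad g_k^Td_k=\omega_k(\delta-\theta_k).
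\end{equation}
Moreover, $H_k+E_k\succeq0$, $\theta_k\ge\delta$ and $g_k^Td_k\le0$.
\end{lemma}

\begin{proof}
Take $\omega=1$ if $|t|\ge\nu$, and otherwise $\omega=\pm t$ with the sign of
Step~2. Then $[\bd;\omega]$ is a multiple of $[s;t]$, so it lies in the kernel
of $F+\theta I\succeq0$. Hence
\[
\begin{bmatrix}D&0\\0&1\end{bmatrix}(F+\theta I)
\begin{bmatrix}D&0\\0&1\end{bmatrix}
=\begin{bmatrix}H+E&g\\ g^T&\theta-\delta\end{bmatrix}
\]
is positive semidefinite and annihilates $[d;\omega]$. Its two block rows give
\eqref{newton}, and its diagonal blocks give $H+E\succeq0$ and
$\theta\ge\delta$. Finally, $g^Td=\bg^T\bd$ is nonpositive by \eqref{newton} if
$|t|\ge\nu$, and by the sign rule otherwise.
\end{proof}

\section{Global convergence}\label{sec:global}
We work under the assumptions of \cite{PLLZ}. The set and the constants in them
are independent of $\epsilon$.
\begin{itemize}
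\item[(A1)] All iterates lie in a compact set $X\subset\mathrm{int}(\F)$.
\item[(A2)] The function $f$ is $C^3$ on $X$, that is, on some open set
containing $X$. Its Hessian has Lipschitz constant $L_H>0$ on $X$, and
$\|H_k\|\le U_H$ for all $k$.
\item[(A3)] $\|D_k^{-1}\|\le\gamma_D$ and $\|\bB_k\|\le\gamma_B$ for all $k$.
\end{itemize}

\begin{definition}
A point $x\in\mathrm{int}(\F)$ is an $\epsilon$-approximate second-order
stationary point (SOSP) if $\|\bg(x)\|\le c_1\epsilon$ and
$\lambda_1(\bB(x))\ge-c_2\sqrt\epsilon$, with $c_1,c_2$ independent of
$\epsilon$.
\end{definition}

Fix $\eta>0$ so that the compact set $Y=\bigcup_{x\in X}B(x,\eta)$ lies in
$\mathrm{int}(\F)$ and in the open set of (A2). On $Y$, the distances to the
finite bounds stay between two positive constants. Thus
\begin{equation}\label{bounded}
g,\ H,\ D,\ D^{-1},\ \text{and hence }\bC,\ \bg,\ \bB,\ \text{are bounded on }Y.
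\end{equation}
The third derivative of $f$ is also bounded on $Y$, so $H$ has a common
Lipschitz constant $L\ge L_H$ on the balls $B(x,\eta)$, $x\in X$. For $x\in X$
and $\|p\|\le\eta$, Taylor's theorem gives
\begin{align}
f(x+p)-f(x)&\le g(x)^Tp+\tfrac12p^TH(x)p+\tfrac{L}{6}\|p\|^3,\label{taylor0}\\
\|g(x+p)-g(x)-H(x)p\|&\le\tfrac{L}{2}\|p\|^2.\label{taylor1}
\end{align}
Algorithm~\ref{alg} requires a sufficiently small tolerance. From now on this
means
\begin{equation}\label{small}
\max\{\delta,\Delta,\rho\}\le\min\Bigl\{\frac12,\frac{\eta}{\gamma_D}\Bigr\},
\qquad\text{where}\quad\rho:=\frac{3\delta}{L\gamma_D^3+\gamma}.
\end{equation}

\subsection{Analysis of the large value case}

\begin{lemma}\label{lem:large}
Assume (A1)--(A3) and $\delta>0$. If $\|\bd_k\|\ge\Delta$, the line search
backtracks at most $\lceil\log_\beta(\nu\rho)\rceil$ times, and
\[
f(x_{k+1})-f(x_k)\le-\frac\gamma6\min\{\tau\Delta,\beta\rho\}^3.
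\]
\end{lemma}

\begin{proof}
Call $r=\alpha\|\bd\|$ the length of a trial $\alpha\in(0,1]$. By \eqref{C} and
Lemma~\ref{lem:newton}, we have
$d^TEd=\bd^T(\bC+\theta I)\bd\ge\delta\|\bd\|^2$ and
\[
\alpha g^Td+\frac{\alpha^2}{2}d^THd
=\alpha\Bigl(1-\frac{\alpha\omega}{2}\Bigr)g^Td-\frac{\alpha^2}{2}d^TEd
\le-\frac\delta2r^2.
\]
If $r\le\rho$, then $\|\alpha d\|\le\gamma_Dr\le\eta$, and \eqref{taylor0} gives
\[
f(x+\alpha d)-f(x)\le-\frac\delta2r^2+\frac{L\gamma_D^3}{6}r^3
\le-\frac\gamma6r^3.
\]
So every trial of length at most $\rho$ is accepted.

Since $B(x,\eta)\subset\F$, we have
$\alpha^{\max}\|\bd\|\ge\eta/\gamma_D\ge\Delta$. The first trial therefore has
length between $\tau\Delta$ and $1/\nu$. Each backtrack multiplies the length by
$\beta$, so $\lceil\log_\beta(\nu\rho)\rceil$ backtracks suffice. The accepted
trial is either the first or follows a rejected one, so its length is at least
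$\min\{\tau\Delta,\beta\rho\}$. Now apply \eqref{test}.
\end{proof}

\subsection{Analysis of the small value case}

\begin{lemma}\label{lem:small}
Assume (A1)--(A3) and $\delta\ge0$. If $r:=\|\bd_k\|<\Delta$, then
$x_{k+1}=x_k+d_k$ lies in $Y$, and
\[
\|g(x_{k+1})\|=O\bigl((\delta+r)r\bigr),\qquad
H(x_{k+1})\succeq-O(\delta+r)\,I.
\]
\end{lemma}

\begin{proof}
Here $\omega=1$ and $\|d\|\le\gamma_Dr\le\eta$, so $x+d\in Y$. By
\eqref{bounded} we have $0\le\theta\le\|F\|=O(1)$, and hence $\|E\|=O(1)$. The
two equations \eqref{newton} now give
\[
\|g\|=\|(H+E)d\|=O(r),\qquad\theta=\delta-g^Td=\delta+O(r^2).
\]
With \eqref{C}, these improve the bound on $E$ to
\[
\|E\|\le\|D\|^2(\|g\|+\theta)=O(\delta+r).
\]
Since $g+Hd=-Ed$ and $H\succeq-E$, inequality \eqref{taylor1} and the Lipschitz
bound on $H$ yield
\[
\|g(x+d)\|\le\bigl(\|E\|+\tfrac L2\|d\|\bigr)\|d\|,\qquad
H(x+d)\succeq-\bigl(\|E\|+L\|d\|\bigr)I.\qedhere
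\]
\end{proof}

\subsection{The global complexity bound}
Let $f_{\inf}$ be any lower bound for $f$ on $X$.

\begin{theorem}\label{thm:global}
Assume (A1)--(A3). Let $\delta=\sqrt\epsilon$ and $\Delta=2\sqrt\epsilon/L_H$,
with $\epsilon$ small enough for \eqref{small}, and put
\[
K=\max\left\{\frac{3L_H^3}{4\gamma\tau^3},\,
\frac{2(L\gamma_D^3+\gamma)^3}{9\gamma\beta^3}\right\}
\bigl(f(x_1)-f_{\inf}\bigr)\epsilon^{-3/2},\qquad
J=\left\lceil\log_\beta\frac{3\sqrt\epsilon\,\nu}{L\gamma_D^3+\gamma}\right\rceil.
\]
Algorithm~\ref{alg} returns an $\epsilon$-approximate SOSP after at most $K$
line searches, each with at most $J$ backtracks. It thus takes
$O(\epsilon^{-3/2})$ iterations, and at most
$2KJ=O(\epsilon^{-3/2}\log_\beta\epsilon)$ trial steps in total.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:large}, each line search makes at most $J+1\le2J$ trials and
lowers $f$ by at least
\[
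\frac\gamma6\min\{\tau\Delta,\beta\rho\}^3
=\min\left\{\frac{4\gamma\tau^3}{3L_H^3},\,
\frac{9\gamma\beta^3}{2(L\gamma_D^3+\gamma)^3}\right\}\epsilon^{3/2}.
\]
So Step~3 returns a point $y$ after at most $K$ line searches. By
Lemma~\ref{lem:small}, $y\in Y$, $\|g(y)\|=O(\epsilon)$ and
$H(y)\succeq-O(\sqrt\epsilon)I$. Since $D^{-1}$ is bounded on $Y$ and
$\bC(y)\succeq0$,
\[
\|\bg(y)\|=O(\epsilon),\qquad
\bB(y)\succeq D^{-1}(y)H(y)D^{-1}(y)\succeq-O(\sqrt\epsilon)I.\qedhere
\]
\end{proof}

\begin{remark}[Comparison of the counts]
Theorem~1 of \cite{PLLZ} states the bound $O(KJ)$ with two differences in the
constants. First, it has a lower bound $\underline\alpha$ on the initial
stepsizes in place of $\tau$. As $\underline\alpha\le\tau$, our count is at
least as good. Second, it has $L_H$ in place of $L$. The proof there uses $L_H$
outside $X$, and the revised version assumes explicitly that $L_H$ is valid on
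an open set containing $X$. In that case we may take $L=L_H$. If $L_H$ is valid
only on $X$, passing from $L_H$ to $L$ multiplies $K$ by at most $(L/L_H)^3$ and
adds at most $\lceil\log_\beta(L_H/L)\rceil$ to $J$. The stated $O$-bound
therefore follows under either reading.
\end{remark}

\begin{remark}[Two examples]\label{rem:examples}
Let $n=1$ and $0<\delta<1/2$, and suppose that $\bB_1=1$ and $\bg_1=\Delta$. By
Lemma~\ref{lem:newton}, this is a small value iteration with
$\bd_1=-\Delta/(1+\theta_1)$. It arises in both of the following problems.

(i) Take $f(x)=x^2/2$ with no bounds and $x_1=\Delta$. Then $U_H=\gamma_D=1$ and
$|g_1|=\Delta$. Thus the estimate $\|g\|=O(r)$ in the proof of
Lemma~\ref{lem:small} has the right order, and the stronger bound
$\|g_k\|\le2U_H\gamma_D\delta\Delta$ in Lemma~11 of the March 2026 version of
\cite{PLLZ} does not hold.

(ii) Take $f(x)=x$ on $[0,\infty)$ and $x_1=\Delta^2$. The algorithm returns
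$x_2=\Delta^2\theta_1/(1+\theta_1)$. With the parameters of
Theorem~\ref{thm:global},
\[
\bg(x_2)=\sqrt{x_2}\ge\Delta\sqrt{\delta/(1+\delta)}=\Omega(\epsilon^{3/4}).
\]
So the set $X$ in (A1) cannot be allowed to vary freely with $\epsilon$, and in
any proof the constant $c_1$ must depend on the distance from $X$ to the
boundary.
\end{remark}

\section{The local convergence}\label{sec:local}
In the local phase of \cite{PLLZ}, the algorithm sets $\delta=0$, and Step~3
passes to the next iteration instead of returning. One further assumption is
made.
\begin{itemize}
\item[(A4)] The iterates converge to a point $x_*$ with $\bg(x_*)=0$ and
$\bB(x_*)\succ0$.
\end{itemize}
Theorem~2 of \cite{PLLZ}, in the March 2026 version, also assumes that $D^{-1}$
is Lipschitz continuous near $x_*$. We do not need this.

\begin{theorem}\label{thm:local}
Assume (A1)--(A4), with $\delta=0$ for all large $k$. Then
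$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$ for all large $k$.
\end{theorem}

\begin{proof}
Put $e_k=\|x_k-x_*\|$. Since $x_*\in X$, the matrix $D(x_*)$ is invertible. So
$g(x_*)=0$, then $\bC(x_*)=0$ by \eqref{C}, and therefore $H(x_*)\succ0$. For
large $k$ it follows that $\|g_k\|=\Theta(e_k)$ and $H_k\succeq\mu I$ with a
fixed $\mu>0$. As $E_k\succeq0$, equation \eqref{newton} gives
$\|d_k\|\le\|g_k\|/\mu$. Hence $\|\bd_k\|=O(e_k)$, which is eventually less than
$\Delta$. Lemma~\ref{lem:small} with $\delta=0$ now gives
\[
e_{k+1}=O(\|g_{k+1}\|)=O(\|\bd_k\|^2)=O(e_k^2).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
Both convergence theorems for SOBASIP follow from the equation
$(H_k+E_k)d_k=-\omega_kg_k$. The lower bound $E_k\succeq\delta D_k^2$ controls
the line search. The upper bound $\|E_k\|=O(\delta+\|\bd_k\|)$ at short steps
gives approximate stationarity and the local rate. Like the original theorems,
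these results rest on (A1), which excludes convergence to a point where a bound
is active. Remark~\ref{rem:examples}(ii) shows that a guarantee uniform up to
the boundary would require a change to the algorithm or its parameters.

\end{document}
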